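# The Price of Latent Subgroups and an Unknown Error Covariance in Gaussian Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang, Li and Zheng (2025) regress $q$ responses on $p$ covariates through a rank-$r$ matrix, with intercepts that take $K$ values on unknown subgroups. They show that some local minimizer of a fusion criterion attains the known-subgroup (oracle) error once the separation $b$ between intercepts is much larger than that error. We ask what an estimator can attain when memberships depend arbitrarily on the covariates. We assume Gaussian errors with covariance at most the identity, fixed $K\ge2$, bounded intercepts, subgroups holding at least a small fixed fraction of the sample, $b\le1$, $p+q\le n$, and a bounded design satisfying tail and anti-concentration conditions. If the covariance is unknown and $p+q\ge\sqrt n$, the minimax Frobenius error has order
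$$\sqrt{\frac{r(p+q)}n}+\min\Big\{\Big(\frac{p+q}n\Big)^{1/(2K)},\ \frac1{b^{2K-2}}\sqrt{\frac{p+q}n}\Big\}.$$
We also find the rate when $p+q$ is bounded or $b\ge\{(p+q)/n\}^{1/(4K)}$; elsewhere our bounds can differ. If the covariance is known to be the identity, we find the rate in every regime, and the responses add only $\min\{(q/n)^{1/4},\,b^{-(K-1)}\sqrt{q/n}\}$ to the oracle error. In both cases, for bounded $r$ and $p+q=o(n)$, the oracle rate is attainable if and only if $b$ stays away from zero.

***Keywords:*** Gaussian quadrature; Latent group; Minimax lower bound; Multi-response; Oracle property; Unknown covariance

## 1 Introduction

Populations studied in medicine, genomics and economics often contain unrecorded subgroups. When membership is related to the covariates, it confounds their effects. Well-separated subgroups can be identified and adjusted for. Overlapping subgroups cannot be identified, although the covariate effects may still be estimable.

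Ma and Huang (2017) modelled subgroups by intercepts and estimated them by concave pairwise fusion. Bonhomme and Manresa (2015) studied a related panel model with separated groups. For several responses, Wu, Zhang, Li and Zheng (2025), henceforth WZLZ, combined fusion with reduced-rank regression (Izenman, 1975; Bunea et al., 2011). For a fixed number of subgroups of comparable size, their Theorem 1 bounds the oracle error by $\phi_n\asymp\{(r(p+q)+\ln n)/n\}^{1/2}$. Their Theorem 2 shows that the oracle estimator is a local minimizer when $b\gg\phi_n$.

Stokell et al. (2021) observed that such local statements do not imply recovery of the memberships, which requires $b\gtrsim\sqrt{\ln n}$ (see Ndaoud, 2022). This does not settle how accurately the coefficient matrix can be estimated.

The closest sharp results concern the mixing distribution of a Gaussian mixture without covariates. In one dimension its rate is $n^{-1/(4K-2)}$ for known variance (Heinrich and Kahn, 2018) and $n^{-1/(4K)}$ for unknown variance (Wu and Yang, 2020). In dimension $q$ it is $(q/n)^{1/4}+n^{-1/(4K-2)}$ for known covariance (Doss et al., 2023) and $(q/n)^{1/(4K)}$ for unknown covariance (Bui, 2026). Those results use one vector of mixing weights. Here the weights may change from subject to subject, and the target is a slope.

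This paper makes three contributions, all for Gaussian errors and bounded intercepts under the conditions of Section 3. First, we prove lower bounds for every estimator of the coefficient matrix, as functions of $n,p,q,r$ and $b$. Second, we construct an estimator that does not use $b$ and attains these bounds. It does so in every regime for identity covariance, and in three regimes for unknown covariance. Third, we quantify the cost of not knowing the covariance. In bounded dimension the rate is unchanged, unlike the rate for the mixing distribution. With many responses, the factor lost relative to the oracle can be squared.

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. Appendix A proves the theorems using the lemmas in Appendix B.

## 2 Reduced-rank learning without subgroup identification

### 2.1 Model setting

We observe a fixed design $X\in\mathbb R^{n\times p}$ and
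$$Y=WC+XB+E\in\mathbb R^{n\times q}.$$
Here $W$ is the indicator matrix of a partition $\psi_1,\dots,\psi_K$, and $k(i)$ denotes the subgroup of subject $i$. The rows of $C$ are the intercepts $c_1,\dots,c_K$. The rows of $E$ are independent $N(0,\Sigma)$. Responses are scaled by a known bound on the noise level, so that $\|\Sigma\|_2\le1$.

Fix $K\ge2$, $\kappa>0$ and $A\ge K$. For $0\le b\le1$ and $1\le r\le p\wedge q$, let $\Theta(b)$ contain all such $\theta=(W,C,B,\Sigma)$ with
$$|\psi_k|\ge\kappa n,\qquad \|c_k\|\le A,\qquad \min_{k\ne l}\|c_k-c_l\|\ge b,\qquad \operatorname{rank}(B)\le r.$$
Let $\Theta_I(b)$ be the subclass with $\Sigma=I$. As in WZLZ, the partition is a parameter, so it may depend on $X$ in any way. Write $\eta_d=\sqrt{d/n}$ and $\eta=\eta_{p+q}$.

### 2.2 Estimation via successive dimension reduction

Assign the subjects independently and uniformly to four parts $I_0,\dots,I_3$. Let $B_0$ be the least squares coefficient of $Y$ on $X$ in $I_0$, and replace $Y$ by $Y-XB_0$.

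A *candidate* is a parameter with $\|c_k\|\le A$, $\|B\|_2\le L$ and $\|\Sigma\|_2\le1$, each of whose subgroups has at least $\kappa n/5$ members in each part. If the covariance is known, we also require $\Sigma=I$. Rank and separation are unrestricted. Define
$$\hat\nu_j=\frac1n\sum_{i\in I_j}\delta_{(x_i,y_i)},\qquad \nu_j(\theta)=\frac1n\sum_{i\in I_j}\delta_{x_i}\otimes N(c_{k(i)}+B^\top x_i,\Sigma).$$
For subspaces $S\subset\mathbb R^p$ and $V\subset\mathbb R^q$, with orthogonal projections $P_S$ and $P_V$, put
$$d_{S,V}(\nu,\nu')=\sup_{t\in S\times V}\frac1{(1+\|t\|)^2}\Big|\int e^{\mathrm i\langle t,(x,y)\rangle}\,d(\nu-\nu')\Big|.$$
With $L$ and $C_0$ sufficiently large constants, proceed as follows.

**Step 1.** Let $\mathcal F_1$ contain the candidates with $d_{\mathbb R^p,\mathbb R^q}(\hat\nu_1,\nu_1(\theta))\le C_0\eta$. Choose $\theta_1\in\mathcal F_1$, and let $V$ be the span of its intercepts.

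**Step 2.** Let $\mathcal F_2$ contain the members of $\mathcal F_1$ with $d_{\mathbb R^p,V}(\hat\nu_2,\nu_2(\theta))\le C_0\eta_p$. Choose $S$ of dimension at most $K^2$ to minimize $\max_{\mathcal F_2}\|(I-P_S)BP_V\|_2$.

**Step 3.** Let $\mathcal F_3$ contain the members of $\mathcal F_2$ with $d_{S,V}(\hat\nu_3,\nu_3(\theta))\le C_0\eta_1$. Choose $\tilde\theta\in\mathcal F_3$ with the largest separation. Return a best rank-$r$ approximation $\hat B$ of $B_0+\tilde B$.

If any of these sets is empty, return zero. The sets are compact and the criteria are continuous, so the choices can be made measurably.

## 3 Theoretical properties

For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients.

**Condition 1.** We have $\max_{i,j}|x_{ij}|\le A$ and $\|X\|_2\le A\sqrt n$. For all $\beta\in\mathbb R^p$,
$$n^{-1}\sum_i(1\wedge|\beta^\top x_i|)^{2K}\le A(\|\beta\|^{2K}+p/n).$$

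**Condition 2.** There is a constant $a>0$ such that
$$\#\{i:|f(U^\top x_i)|<a\|f\|\}\le\kappa n/20$$
for every matrix $U$ with at most $K+1$ columns, all orthonormal, and every polynomial $f$ of degree at most $(K+1)2^K$.

**Condition 3.** We have $p+q\le n$ and $\kappa\le\kappa_K$, where $\kappa_K>0$ is a small constant depending only on $K$.

Condition 1 implies the covariate bound of WZLZ. Condition 2 excludes, for example, binary covariates. Applied to affine $f$ within each subgroup, it gives $\lambda_{\min}\{(W,X)^\top(W,X)\}\gtrsim n$. Our parameters therefore satisfy Conditions 2–4 of WZLZ. The bound on $\kappa$ is used only for the lower bounds.

**Proposition 1.** *Given $K$ and $\kappa$, there are $A,a,c>0$ such that a design with independent uniform entries on $[-1,1]$ and $p\le cn$ satisfies Conditions 1 and 2 with probability tending to one.*

**Definition 1.** We call $\Psi$ a *lower rate* for a class if, for large $n$,
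$$\inf_{\hat B}\sup_\theta\Pr(\|\hat B-B\|_F\ge c\Psi)\ge1/5.$$
We call it an *upper rate* if, for each $\alpha>0$, some estimator satisfies $\sup_\theta\Pr(\|\hat B-B\|_F>C\Psi)\le\alpha$ for large $n$. If it is both, it is the *minimax rate*. Constants, including those in $\lesssim$ and $\asymp$, depend only on $K,\kappa,A,a$ and $\alpha$.

With the convention $x/0=\infty$, put
$$F_j(x)=\min\{x^{1/j},\,x/b^{2K-2}\},\qquad H(x)=\min\{x^{1/2},\,x/b^{K-1}\}.$$

**Theorem 1 (unknown covariance).** *Under Conditions 1–3, a lower rate for $\Theta(b)$ is*
$$\Psi=\sqrt r\,\eta+F_K(\eta)+F_{2K-1}(\eta_1),$$
*even if $\Sigma\succeq I/2$ is imposed. The estimator of Section 2.2 attains the upper rate*
$$\sqrt r\,\eta+\min\big\{F_{2K-1}(\eta),\ \eta^{1/K}+\eta_1^{1/(2K)}\big\}.$$
*Consequently, $\Psi$ is the minimax rate in each of the following cases:*

1. *$p+q\ge\sqrt n$, for every $b$;*
2. *$b\ge\{(p+q)/n\}^{1/(4K)}$, for all $p$ and $q$;*
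3. *$p+q$ is bounded, for every $b$, with constants that also depend on this bound.*

**Theorem 2 (known covariance).** *Under Conditions 1–3, the minimax rate for $\Theta_I(b)$ is*
$$\Psi_I=\sqrt r\,\eta+F_K(\eta_p)+H(\eta_q)+F_{2K-1}(\eta_1),$$
*and the estimator of Section 2.2 attains it.*

The term $\sqrt r\,\eta$ is the oracle rate. To compare the theorems, let $p$ be bounded and $b\ge\max\{\eta^{1/(2K)},q^{-1/(2K-2)}\}$. The minimax error is then of order $b^{-(K-1)}$ times the oracle rate if the covariance is known, and $b^{-(2K-2)}$ times the oracle rate if it is not.

The table compares the case $b=0$ with the mixture results cited in Section 1. The last column omits the oracle term.

| Covariance | Mixing distribution, no covariates | Coefficient matrix |
|---|---|---|
| Known | $(q/n)^{1/4}+n^{-1/(4K-2)}$ | $(p/n)^{1/(2K)}+(q/n)^{1/4}+n^{-1/(4K-2)}$ |
| Unknown, $p+q$ bounded | $n^{-1/(4K)}$ | $n^{-1/(4K-2)}$ |
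| Unknown, $p+q\ge\sqrt n$ | $(q/n)^{1/(4K)}$ | $\{(p+q)/n\}^{1/(2K)}$ |

**Corollary 1.** *Assume Conditions 1–3, bounded $r$ and $p+q=o(n)$. For either class, $\sqrt r\,\eta$ is an upper rate if and only if $\liminf b>0$.*

Indeed, both upper rates are $O(\eta/b^{2K-2})$. Both lower rates are at least a constant times $H(\eta)$, and $H(\eta)/\eta\to\infty$ along any subsequence on which $b\to0$.

For example, fix $p,q$ and take $b=n^{-\gamma}$ with $0<\gamma<1/2$. Then $b\gg\phi_n$, yet every estimator has worst-case error exceeding $\phi_n$ by a power of $n$. This does not contradict the existence statement of WZLZ. It shows that no rule for choosing among local minimizers attains their bound uniformly under their separation condition.

## 4 Discussion

For unknown covariance, Theorem 1 does not determine the rate when $1\ll p+q\ll\sqrt n$ and $b\ll\eta^{1/(2K)}$. The estimator uses $K$, $r$ and the constants of the class, and we do not claim that it can be computed in polynomial time. Unbounded intercepts are not covered.

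Some knowledge of the error law is necessary. Take $K=2$ and $p=q=1$, and let $y_i=\pm b$ with equal probabilities. For any $|\beta|\le b/(4A)$, put $\pi_i=1/2-\beta x_i/b$. Given $y_i=\pm b$, assign subject $i$ to the second subgroup with probability $\pi_i\pm\pi_i(1-\pi_i)$. The means of $y_i$ given its subgroup are then $-b/2+\beta x_i$ and $b/2+\beta x_i$, and the errors are centred and bounded by $2b$. The law of the data does not depend on $\beta$. Thus, under a row-wise sub-Gaussian assumption alone, a small constant separation does not even permit uniform consistency.

## Appendix A: Proofs of Theorems 1–2

### A.1 Upper bounds

With probability tending to one, each true subgroup has at least $\kappa n/5$ members in each part. Condition 2 then shows that the design restricted to $I_0$ has smallest singular value $\gtrsim\sqrt n$. Also $\|WC+E\|_2\lesssim\sqrt n$ with probability tending to one. Hence $\|B_0-B\|_2\le L$, and the recentred truth is a candidate.

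The space $V$ is independent of the responses in $I_2$, and $(S,V)$ is independent of those in $I_3$. By Lemma 1 and Markov's inequality, the truth lies in $\mathcal F_3$ with probability at least $1-\alpha$. We work on this event. Then $\tilde\theta$ also has separation at least $b$. Put $G=B_0+\tilde B-B$.

*Reduction to the operator norm.* Let $P_*$ project onto the span of the $2K$ intercepts of the truth and $\tilde\theta$. Lemma 3(a) with $j=1$ gives $\|G(I-P_*)\|_2\lesssim\eta$. The definition of $\hat B$ gives $\|\hat B-B\|_F^2\le2\langle G,\hat B-B\rangle$. Since $\hat B-B$ has rank at most $2r$,
$$\|\hat B-B\|_F\le2\|GP_*\|_F+2\sqrt{2r}\,\|G(I-P_*)\|_2\lesssim\|G\|_2+\sqrt r\,\eta.\tag{A.1}$$

*Choice of a direction.* Given boundedly many vectors, some unit vector $w$ in their span satisfies $|w^\top z|\gtrsim\|z\|$ for each of them. A uniformly random $w$ in the span does so with positive probability, as in Doss et al. (2023). Apply this to all intercept differences of the two candidates and a leading right singular vector of $G$. We obtain $\|Gw\|\gtrsim\|G\|_2$, and the projected intercepts of each candidate have gaps $\gtrsim b$. The same device applies within $V$ to $GP_V$.

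*Theorem 1.* Lemma 2(a) on $I_1$, in this direction, gives $\|G\|_2\lesssim F_{2K-1}(\eta)$.

For the other bound, compare both the truth and $\tilde\theta$ with $\theta_1$ by Lemma 3(a). This gives $\|G(I-P_V)\|_2\lesssim\eta^{1/K}$. Lemma 4 on $I_2$, applied to each vector of an orthonormal basis of $V$, shows that the minimum in Step 2 is $O(\eta_p^{1/K})$. Lemma 2(b) on $I_3$ then gives
$$\|GP_V\|_2\lesssim\eta_p^{1/K}+\eta_1^{1/(2K)}.$$
With (A.1), this proves the upper rate. It matches $\Psi$ because $\eta_1^{1/(2K)}\le\eta^{1/K}$ in case 1, $F_K(\eta)=\eta/b^{2K-2}$ in case 2, and $\eta\asymp\eta_1$ in case 3.

*Theorem 2.* Comparing with $\theta_1$ by Lemma 3(b) gives $\|G(I-P_V)\|_2\lesssim H(\eta)$. It also shows that the intercepts of the truth and of $\tilde\theta$ lie within $CH(\eta)$ of $V$.

If $b\ge4CH(\eta)$, the projections of each set of intercepts onto $V$ have separation at least $b/2$. Lemma 2(a) on $I_2$ and Lemma 2(c) on $I_3$ yield
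$$\|GP_V\|_2\lesssim\min\{\eta_p/b^{2K-2},\ \eta_p^{1/K}+F_{2K-1}(\eta_1)\}\le F_K(\eta_p)+F_{2K-1}(\eta_1).$$

If $b<4CH(\eta)$, Lemma 2(c) with $\Delta=0$ gives $\|GP_V\|_2\lesssim\eta_p^{1/K}+\eta_1^{1/(2K-1)}$. For $2\le j\le2K-1$, the inequality $x^{1/j}>x/b^{2K-2}$ forces $x^{1/j}<b$. Hence $x^{1/j}\le F_j(x)+b$, and $\|GP_V\|_2\lesssim F_K(\eta_p)+F_{2K-1}(\eta_1)+H(\eta)$.

Finally $H(\eta)\lesssim F_K(\eta_p)+H(\eta_q)$, so (A.1) proves the upper rate. $\square$

### A.2 Lower bounds

We use a form of Assouad's argument. Let $s$ be uniform on $\{\pm1\}^d$, and let $B_s=B^\circ+\gamma\sum_js_jM_j$ with Frobenius-orthonormal matrices $M_j$. The other parameters may also depend on $s$. Given $s$, draw the memberships independently, and let $\mathbb P_s$ be the law of $Y$. Suppose that some reference law $\mathbb P^\circ$ satisfies
$$\mathbb E_s\,\mathrm{KL}(\mathbb P_s\|\mathbb P^\circ)\le d/50.\tag{A.2}$$
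Then $\sum_jI(s_j;Y)\le d/50$. By Pinsker's inequality, the total variation distance between the laws given $s_j=1$ and $s_j=-1$ averages at most $1/5$ over $j$. Any estimator therefore gets at least $2d/5$ signs wrong in expectation, and at least $d/5$ wrong with probability at least $1/4$.

In every construction below, all membership probabilities exceed a constant depending only on $K$, which we call $2\kappa_K$. The size constraint thus fails with probability $o(1)$. So (A.2) implies that $\gamma\sqrt d$ is a lower rate. It suffices to treat the terms of $\Psi$ and $\Psi_I$ one at a time. Below, $c$ is a sufficiently small constant, and $\Sigma=I$ except in (v).

**(i) The term $\sqrt r\,\eta$.** Take uniform memberships and $c_k=(k-1)e_1$. Give $B_s$ entries $\pm c/\sqrt n$ on a $p\times r$ or $r\times q$ block, whichever is larger, and zeros elsewhere. The divergence from the law with $B=0$ is at most $\|XB_s\|_F^2/2\le A^2c^2d/2$, where $d=r(p\vee q)$.

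This term dominates the others unless $b$ is small. We may therefore assume $b\le c_0$ for a small constant $c_0$.

For functions on $\mathbb R$ or $\mathbb R^2$, put $\|f\|_*^2=\int f(y)^2e^{2\|y\|^2/3}dy$. Each reference density $f^\circ$ below is a Gaussian mixture with covariance between $3I/4$ and $I$. Its mixing law has bounded support, and has either mean zero or mass $\gtrsim1$ at zero. Thus $f^\circ(y)\gtrsim e^{-2\|y\|^2/3}$, by Jensen's inequality in the first case. It follows that
$$\mathrm{KL}(f\|f^\circ)\le\chi^2(f\|f^\circ)\lesssim\|f-f^\circ\|_*^2.$$
Let $\varphi_m$ be the $N(m,I)$ density. Its derivatives in $m$ of any bounded order have norm $\lesssim e^{3\|m\|^2}$. Constructions (ii) and (iii) use only the first response.

**(ii) The term $F_{2K-1}(\eta_1)$.** Put $\varepsilon=cF_{2K-1}(\eta_1)$, $h=b\vee6\varepsilon$ and $t_i=\varepsilon(2+x_{i1}/A)$. Under one hypothesis the subgroup means for subject $i$ are $(k-1)h$. Under the other they are $(k-1)h+t_i$. The two slopes differ by $\varepsilon/A$.

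These $2K$ nodes interlace. The coefficients of their divided difference sum to zero, alternate in sign, and have magnitudes $\asymp1/(\varepsilon h^{2K-2})$, with constants depending only on $K$. Normalize the coefficients of each sign to obtain the two vectors of membership probabilities.

The two densities then differ by $O(\varepsilon h^{2K-2})$ times a divided difference of $m\mapsto\varphi_m$. The latter has bounded norm, because the Hermite–Genocchi formula writes it as an integral of derivatives. The total divergence is $\lesssim n\varepsilon^2h^{4K-4}\lesssim c^2$, which gives (A.2) with $d=1$.

**(iii) The term $F_K(\eta_p)$.** Use $z_k,\pi_k,\nu_t$ and $c_*$ from Lemma 5, and let $g_K$ be the smallest gap between the $z_k$. Put $\varepsilon=cF_K(\eta_p)$ and $h=(b/g_K)\vee\sqrt\varepsilon$. Take intercepts $hz_k$ and slope $\varepsilon s/\sqrt p$, so that $d=p$.

Let $t_i=\varepsilon s^\top x_i/\sqrt p$. Use membership probabilities $\pi_k(t_i/h)$ if $|t_i|\le c_*h$, and $\pi_k(0)$ otherwise. The reference mixing law is $\nu_0$ for every subject.

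In the first case, Lemma 5 bounds the divergence for subject $i$ by $Ct_i^2(h^2+|t_i|)^{2K-2}$. In the second, convexity bounds it by $t_i^2/2\lesssim|t_i|^{4K-2}/h^{4K-4}$. Khintchine's inequality gives $\mathbb E_s|t_i|^j\lesssim\varepsilon^j$, and $\varepsilon\le h^2$. The average total divergence is therefore $\lesssim n\varepsilon^2h^{4K-4}\lesssim c^2p$, which gives (A.2).

If $q=1$, the remaining terms are dominated by (iii). Otherwise set $d=q-1$ and $w_s=(0,s)/\sqrt d\in\mathbb R^q$. Each divergence below can be computed in the plane spanned by $e_1$ and $w_s$.

**(iv) The term $H(\eta_q)$.** Put $\varepsilon=cH(\eta_q)$, and take
$$c_k=(k-1)be_1+2(-1)^k\varepsilon w_s,\qquad B_s=(\varepsilon/A)e_1w_s^\top.$$
The mean along $w_s$ is $t_{ik}=\varepsilon\{2(-1)^k+x_{i1}/A\}$. Choose membership probabilities proportional to $\binom{K-1}{k-1}/|t_{ik}|$. The reference keeps these probabilities and replaces every $t_{ik}$ by zero, so it does not depend on $s$.

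Expand the density in the $t_{ik}$. The linear term is $O(\varepsilon)$ times a finite difference, of order $K-1$ and step $b$, of a derivative of $\varphi_m$. The remainder has norm $O(\varepsilon^2)$. The total divergence is $\lesssim n(\varepsilon b^{K-1}+\varepsilon^2)^2\lesssim c^2q$, which gives (A.2).

**(v) The term $F_K(\eta_q)$ for unknown covariance.** Hiding Gauss–Hermite nodes by reducing the variance along one direction is due to Diakonikolas et al. (2017); see also Wu and Yang (2020) and Bui (2026). Here the nodes also move with a covariate. Put
$$h=(b/g_K)\vee c_0\eta_q^{1/(2K)},\qquad \tau=c\eta_q/h^{2K}\le1,\qquad v_s=e_1+\tau w_s,$$
$$c_k=hz_kv_s,\qquad B_s=(h^2/A)e_1v_s^\top,\qquad \Sigma_s=I-h^2v_sv_s^\top.$$
Use membership probabilities $\pi_k(t_i/h)$, where $t_i=h^2x_{i1}/A$. For small $c_0$ we have $h\le1/4$, $|t_i|\le h^2\le c_*h$ and $I/2\preceq\Sigma_s\preceq I$. The reference is the same construction with $\tau=0$.

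For $v=(1,\tau)^\top$, let $f_\tau(m)$ be the density of $N(mv,I-h^2vv^\top)$ on $\mathbb R^2$. With $Z\sim N(0,1)$, the density $\mathbb Ef_\tau(hZ)$ is standard normal for every $\tau$. Hence $\mathbb E\,\partial_\tau f_\tau(hZ)=0$.

The derivatives $\partial_m^j\partial_\tau f_\tau(m)$ are bounded by a polynomial times $e^{-\|y-mv\|^2/2}$, uniformly in $\tau\in[0,1]$. Their norms are therefore $\lesssim e^{3m^2}$. Lemma 5 gives $\|\int\partial_\tau f_\tau\,d\nu_{t_i}\|_*\lesssim h^{2K}$.

Integrating in $\tau$, the total divergence is $\lesssim n\tau^2h^{4K}=c^2q$. So (A.2) holds, with
$$\gamma\sqrt d=\tau h^2/A\asymp\eta_q/h^{2K-2}\asymp F_K(\eta_q).$$

Parts (i)–(iv) prove the lower rate of Theorem 2. Since $F_K(\eta)\lesssim F_K(\eta_p)+F_K(\eta_q)$, parts (i)–(iii) and (v) prove that of Theorem 1. $\square$

## Appendix B: Lemmas and their proofs

**Lemma 1.** *If the truth $\theta$ is a candidate and $S,V$ are fixed, then $\mathbb E\,d_{S,V}(\hat\nu_j,\nu_j(\theta))\lesssim\eta_d$, where $d=1+\dim S+\dim V$.*

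**Proof.** The vectors $z_i=(P_Sx_i,P_Vy_i)$ are independent, and $\sum_i\mathbb E\|z_i\|^2\lesssim nd$ by Condition 1. Apply symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) to $\sin$ and $\cos-1$. The expected unweighted supremum over $\|t\|\le R$ is then $\lesssim Rn^{-1}(\sum_i\mathbb E\|z_i\|^2)^{1/2}\lesssim R\eta_d$. Sum over dyadic $R\ge1$ with weights $R^{-2}$. $\square$

Lemmas 2–4 are deterministic and concern one part $I_j$, over which all sums run. Call two candidates *$(S,V,\delta)$-close* if $d_{S,V}(\nu_j(\theta),\nu_j(\theta'))\le\delta$. All polynomials have bounded degree and boundedly many variables, so $\|fg\|\asymp\|f\|\|g\|$ by compactness. We use three facts.

*Windowed moments.* Let $\xi=U^\top x$ and $z=T^\top y-\Gamma^\top x$. Suppose that $U$ and $T$ each consist of at most $K+1$ orthonormal columns, and $\|\Gamma\|_2\lesssim1$. Suppose also that the columns of $U$ and $\Gamma$ lie in $S$, and those of $T$ lie in $V$. For close candidates and a polynomial $g$, Fourier inversion gives
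$$\Big|\int e^{-(\|\xi\|^2+\|z\|^2)/2}g(\xi,z)\,d\{\nu_j(\theta)-\nu_j(\theta')\}\Big|\lesssim\delta\|g\|.\tag{B.1}$$

*Gaussian tilting.* Let $T=w$ be a single column, and let $m_i$ be the mean of $z_i$ under $\theta$. Put $\lambda=1/(1+w^\top\Sigma w)\in[1/2,1]$. Completing the square shows that the windowed integral under $\theta$ equals
$$\frac1n\sum_i\omega_i\,\mathbb Eg(\xi_i,\lambda m_i+\sqrt{1-\lambda}\,Z),\qquad\omega_i=\sqrt\lambda\,e^{-(\|\xi_i\|^2+\lambda m_i^2)/2},\tag{B.2}$$
where $Z\sim N(0,1)$. The smoothing operator $\exp\{(1-\lambda)\partial_z^2/2\}$ has a bounded inverse on polynomials.

*Good subjects.* Fix a subgroup of a candidate, a polynomial $f(\xi)$ as in Condition 2, and boundedly many unit vectors $e$. Condition 2 and Chebyshev's inequality leave at least $\kappa n/10$ members of the subgroup in $I_j$ for which
$$|f(\xi_i)|\ge a\|f\|,\qquad|e^\top x_i|\lesssim1\ \text{ for each }e,\qquad\omega_i\gtrsim1.\tag{B.3}$$

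**Lemma 2.** *Let $w$ be a unit vector, and let $\theta,\theta'$ be $(S,\mathbb Rw,\delta)$-close. Suppose that the numbers $w^\top c_k$ have pairwise distances at least $\Delta\in[0,1]$, and likewise the $w^\top c_k'$. Put $\varepsilon_0=\|(B-B')w\|$ and $F=\min\{\delta^{1/(2K-1)},\delta/\Delta^{2K-2}\}$.*

*(a) If $S=\mathbb R^p$, then $\varepsilon_0\lesssim F$.*

*(b) If $Bw$ and $B'w$ lie within $\rho$ of $S$, where $\rho\ge\eta_p^{1/K}$, then $\varepsilon_0\lesssim\rho+\delta^{1/(2K)}$.*

*(c) If in (b) also $\Sigma=\Sigma'$, then $\varepsilon_0\lesssim\rho+F$.*

The proof starts from the squared annihilating polynomial of Lindsay (1989) and Wu and Yang (2020). That test alone yields the exponent $1/(2K)$. Step 4 improves it by using the variation of the covariate to cancel the unknown variance.

**Proof.** Put $\rho=0$ in (a). Order the candidates so that $v=\lambda'-\lambda\ge0$. Write $\lambda'P_S(B'-B)w=\varepsilon e$, with $\varepsilon\ge0$ and $\|e\|=1$. Since $\varepsilon_0\le2\varepsilon+2\rho$, we may assume $\varepsilon>M\rho$ for a large constant $M$. Note that $\varepsilon\lesssim1$.

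Take $\xi=u=e^\top x$ and $z=w^\top y-(P_SBw)^\top x$. Invert the smoothing of variance $1-\lambda'$, and use the coordinate $m=z-\varepsilon u$. Then (B.1) and (B.2) give
$$|\mu g-\mu'g|\lesssim\delta\|g\|\tag{B.4}$$
for polynomials $g(u,m)$, where
$$\mu g=\frac1n\sum_i\omega_i\,\mathbb Eg(u_i,\,a_{k(i)}-\varepsilon u_i+\zeta_i+\sqrt vZ),\qquad\mu'g=\frac1n\sum_i\omega_i'\,g(u_i,\,a'_{k'(i)}+\zeta_i').$$
Here $a_k=\lambda w^\top c_k$ and $\zeta_i=\lambda\{(I-P_S)Bw\}^\top x_i$, and the primed quantities are defined likewise. Put
$$Q=\prod_l(m-a_l'),\qquad P=\prod_k(m+\varepsilon u-a_k),\qquad r_{kl}=\varepsilon+\sqrt v+|a_k-a_l'|,$$
$$\Pi=\max_k\prod_lr_{kl}^2,\qquad\tau=\varepsilon+\min_\pi\max_k|a_k-a'_{\pi(k)}|,$$
where $\pi$ ranges over permutations. Then $\|P-Q\|\lesssim\tau$.

*Step 1: a geometric bound.* We claim that
$$\Pi\gtrsim(\tau^2+v)(\varepsilon\vee\Delta)^{2K-2}.\tag{B.5}$$
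The $a_k$ have gaps at least $\Delta/2$. If each $a_k$ has some $a_l'$ at distance less than $\Delta/4$, these pairs form a matching. All unmatched distances are then at least $\Delta/4$, and the $k$ with the largest matched distance proves (B.5).

Otherwise, some row of the array $|a_k-a_l'|$ has all entries at least $\Delta/4$. Let $D$ be the largest entry of the array, so that $D\ge\tau-\varepsilon$. If that row has an entry at least $D/3$, use it. If not, the $a_l'$ have diameter at most $2D/3$. The row containing $D$ then has all entries at least $D/3\ge\Delta/12$, and we use that row.

*Step 2: the signal.* We claim that
$$\mu Q^2\gtrsim\Pi.\tag{B.6}$$
Choose $k$ attaining $\Pi$. As a polynomial in $(u,Z)$, the product $Q(a_k-\varepsilon u+\sqrt vZ)$ has norm $\asymp\sqrt\Pi$. One of its Hermite coefficients in $Z$, say $q_*(u)$, thus has norm $\gtrsim\sqrt\Pi$. The $L^2(Z)$ norm of the product is at least $|q_*(u)|$.

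Apply (B.3) to $q_*$, retaining subjects with $|u_i|\lesssim1$ and $|\zeta_i|\lesssim\rho$. For these subjects, adding $\zeta_i$ to the argument changes the $L^2(Z)$ norm by $O(\sqrt\Pi/M)$. This proves (B.6) for large $M$.

*Step 3: parts (b) and (c).* We have $\omega_i\lesssim e^{-c(u_i^2+\zeta_i^2)}$. Condition 1 and $\rho^{2K}\ge p/n$ therefore give
$$n^{-1}\sum_i\omega_i(1+|u_i|)^{2K}|\zeta_i|^j\lesssim\rho^j,\qquad0\le j\le2K.$$
The same bounds hold with primes. Put
$$J(m)=\sum_l\prod_{j\ne l}\{\rho^2+(m-a_j')^2\},\qquad N=\max_l\prod_{j\ne l}(\rho+|a_l'-a_j'|)^2.$$
Expanding the products and using these moment bounds gives $\mu'Q^2\lesssim\rho^2N$ and $\mu J\lesssim\Pi/\varepsilon^2$. The good subjects in the subgroup attaining $N$ give $\mu'J\gtrsim N$. By (B.4),
$$\mu'Q^2\lesssim\rho^2\mu'J\lesssim\rho^2(\mu J+\delta)\lesssim\Pi/M^2+\rho^2\delta.\tag{B.7}$$
Now (B.4) for $Q^2$, with (B.6) and (B.7), gives $\varepsilon^{2K}\le\Pi\lesssim\delta$. This proves (b).

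In (c) we have $v=0$. In the coordinate $m+\varepsilon u$, the same arguments apply with the candidates exchanged. With $\Pi'=\max_l\prod_kr_{kl}^2$, they give $\mu'P^2\gtrsim\Pi'$ and $\mu P^2\lesssim\Pi'/M^2+\rho^2\delta$. Apply (B.4) to $Q^2-P^2$, whose norm is $O(\tau)$. For large $M$ we obtain $\Pi+\Pi'\lesssim\delta(\tau+\rho^2)\lesssim\delta\tau$. By (B.5), $\varepsilon(\varepsilon\vee\Delta)^{2K-2}\lesssim\delta$, which proves (c).

*Step 4: part (a).* Now $\zeta_i=\zeta_i'=0$. Put $\gamma=v/\varepsilon$. We show that
$$\Pi\lesssim\delta(\tau+\gamma).\tag{B.8}$$
If $\gamma>1$, this follows from (B.4), (B.6) and $\mu'Q^2=0$. Suppose $\gamma\le1$, and define
$$E_kg(u)=\mathbb Eg(u,a_k-\varepsilon u+\sqrt vZ),\qquad\mathcal T=m+\varepsilon u-\gamma\,\partial_u.$$
Stein's identity gives $E_k\{(m+\varepsilon u-a_k)g\}=vE_k\partial_mg$. The chain rule gives $\partial_uE_kg=E_k\partial_ug-\varepsilon E_k\partial_mg$. Together they yield
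$$E_k\mathcal Tg=(a_k-\gamma\,\partial_u)E_kg.\tag{B.9}$$
Moreover, $\mathcal T$ commutes with multiplication by $Q(m)$.

We construct a multiple of $Q$ annihilated by every $E_k$. The recursion imitates the classical factorization of a differential operator with prescribed kernel. Put $R_0=1$. Let $f_k(u)$ be $E_k(QR_{k-1})$ scaled to unit norm, with $f_k=1$ if that polynomial vanishes. Set
$$R_k=f_k\cdot(\mathcal T-a_k)R_{k-1}+\gamma(\partial_uf_k)R_{k-1}.$$
Writing $\phi_j=E_j(QR_{k-1})$, identity (B.9) gives
$$E_j(QR_k)=f_k\{(a_j-a_k)\phi_j-\gamma\,\partial_u\phi_j\}+\gamma(\partial_uf_k)\phi_j.$$
This vanishes for $j<k$ by induction. It vanishes for $j=k$ because $\phi_k$ is a scalar multiple of $f_k$. Thus $E_k(QR_K)=0$ for every $k$.

Let $f=\prod_kf_k$, so that $\|f\|\asymp1$. The recursion gives $\|R_K-fP\|\lesssim\gamma$. It also gives $\deg(QR_k)\le2\deg(QR_{k-1})+1$, whence $\deg(fq_*)\le(K+1)2^K$. Take
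$$g=fQ\,(fQ-R_K).$$
Then $\|g\|\lesssim\tau+\gamma$, $\mu'g=0$ and $\mu g=\mu(f^2Q^2)$. Applying (B.3) to $fq_*$ shows that $\mu(f^2Q^2)\gtrsim\Pi$. So (B.4) proves (B.8).

Finally, $\tau\ge\varepsilon$ implies $\tau+\gamma\le(\tau^2+v)/\varepsilon$. Combining (B.5) and (B.8) gives $\varepsilon(\varepsilon\vee\Delta)^{2K-2}\lesssim\delta$, which proves (a). $\square$

**Lemma 3.** *Let $\theta,\theta'$ be $(\mathbb R^p,\mathbb R^q,\delta)$-close, and let $w$ be a unit vector orthogonal to all intercepts of $\theta$.*

*(a) If the $w^\top c_k'$ take $j$ distinct values, then $\|(B-B')w\|\lesssim\delta^{1/j}$.*

*(b) If $\Sigma=\Sigma'=I$ and $\theta'$ has separation at least $b$, then $\|(B-B')w\|+\max_k|w^\top c_k'|\lesssim H(\delta)$.*

**Proof.** Write $(B'-B)w=\varepsilon e$, with $\varepsilon\ge0$ and $\|e\|=1$, and take $\xi=u=e^\top x$.

(a) Take $z=w^\top(y-B^\top x)$. Start from the monic polynomial whose roots are the $j$ values $\lambda'w^\top c_k'$, and invert the smoothing of variance $1-\lambda'$. The result $R$ is monic of degree $j$ and has bounded norm. By (B.2), $f(u)R(z-\lambda'\varepsilon u)$ has windowed integral zero under $\theta'$, for every $f$.

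Choose $f(u)=\mathbb ER(\sqrt{1-\lambda}\,Z-\lambda'\varepsilon u)$. The integral under $\theta$ is then $n^{-1}\sum_i\omega_if(u_i)^2\gtrsim\|f\|^2$. Hence $\|f\|\lesssim\delta$ by (B.1). The coefficient of $u^j$ in $f$ is $(-\lambda'\varepsilon)^j$, which proves (a).

(b) Let $z$ be the projection of $y-B'^\top x$ onto the span of $w,c_1',\dots,c_K'$, in orthonormal coordinates. Formula (B.2) applies to each coordinate with $\lambda=1/2$. After inverting the smoothing and rescaling, (B.1) compares the weighted sums of $g(u_i,m_i)$ under the two candidates, where $m_i$ is the mean of $z_i$.

The form $\ell=w^\top m+\varepsilon u$ vanishes at every $(u_i,m_i)$ under $\theta$. On subgroup $k$ of $\theta'$ we have $m_i=c_k'$, so $\ell$ equals $f_k(u)=w^\top c_k'+\varepsilon u$. By (B.3), the test $g=\ell^2$ gives $\|f_k\|^2\lesssim\delta$. For $b>0$, the test
$$g=\ell\,f_k(u)\prod_{l\ne k}\frac{\langle m-c_l',\,c_k'-c_l'\rangle}{\|c_k'-c_l'\|}$$
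also vanishes on the other subgroups of $\theta'$. It gives $b^{K-1}\|f_k\|^2\lesssim\delta\|f_k\|$. Since $\|f_k\|=|w^\top c_k'|+\varepsilon$, this proves (b). $\square$

**Lemma 4.** *Let $w$ be a unit vector, and consider a compact set of pairwise $(\mathbb R^p,\mathbb Rw,\delta)$-close candidates. Their slopes $Bw$ lie within $C\delta^{1/K}$ of a subspace of dimension at most $K$.*

**Proof.** We may assume that the slopes span more than $K$ dimensions. Choose candidates $\theta_0,\dots,\theta_K$ whose slopes $\beta_0,\dots,\beta_K$ span a parallelepiped of maximal volume. Let $\varepsilon_j$ be the distance from $\beta_j$ to the span of the other $K$ slopes. By maximality, every slope in the set is within $\varepsilon_j$ of that span. It suffices to find $j$ with $\varepsilon_j^K\lesssim\delta$.

Let $U$ be an orthonormal basis of the span of the $\beta_j$. Take $\xi=U^\top x$ and $z=w^\top y$, and put $t_j(\xi)=\lambda_j\beta_j^\top U\xi$. As in Lemma 3(a), there are monic polynomials $R_j$ of degree $K$ and bounded norm such that $f(\xi)R_j(z-t_j(\xi))$ has windowed integral zero under $\theta_j$, for every $f$.

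Form the matrix whose $j$th row holds the coefficients of $1,z,\dots,z^K$ in $R_j(z-t_j(\xi))$. Let $D(\xi)$ be its determinant, and let $h_j(\xi)$ be the cofactors of its first column. Then
$$\sum_jh_j(\xi)R_j(z-t_j(\xi))=D(\xi).$$
The top-degree part of $D$ is a nonzero multiple of $\prod_{i<j}(t_i-t_j)$, so $D\ne0$. Multiply the display by $D$ and take its windowed integral under $\theta_0$. By (B.1) and (B.3),
$$\|D\|\lesssim\delta\max_j\|h_j\|.$$

Choose $j$ attaining this maximum, and a unit vector $e$ with $t_i(e)=0$ for all $i\ne j$. Then $|t_j(e)|=\lambda_j\varepsilon_j$. Differentiation along $e$ affects only row $j$, so $\partial_e^KD=K!\,\{-t_j(e)\}^Kh_j$. Hence $\varepsilon_j^K\|h_j\|\lesssim\|D\|\lesssim\delta\|h_j\|$, and $h_j\neq0$. $\square$

**Lemma 5.** *Let $z_1,\dots,z_K$ be the roots of the probabilists' Hermite polynomial $\mathrm{He}_K$, with Lagrange basis $L_1,\dots,L_K$. For $0<h\le1/4$, put*
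$$\pi_k(s)=\mathbb EL_k(Z-s),\qquad\nu_t=\sum_k\pi_k(t/h)\,\delta_{hz_k+t}.$$
*There is $c_*>0$, depending only on $K$, such that for $|t|\le c_*h$, $\nu_t$ is a probability measure with mean zero and all weights at least $c_*$. For such $t$, if $f$ is a smooth Hilbert-space-valued function with $\|f^{(j)}(m)\|\lesssim e^{3m^2}$ for $j\le2K+1$, then*
$$\Big\|\int f\,d\nu_t-\mathbb Ef(hZ)\Big\|\lesssim(h^2+|t|)^K,\qquad\Big\|\int f\,d(\nu_t-\nu_0)\Big\|\lesssim|t|(h^2+|t|)^{K-1}.$$

**Proof.** The $\pi_k(0)$ are the Gauss–Hermite weights, which are positive. Continuity gives the bound on the weights. The integral $\int f\,d\nu_t$ is the expectation, at $hZ$, of the polynomial interpolating $f$ at the nodes $hz_k+t$. Since $K\ge2$, the measure has mass one and mean zero.

Let $q_t(m)$ be the divided difference $f[hz_1+t,\dots,hz_K+t,m]$. The interpolation remainder at $hZ$ is $h^K\mathrm{He}_K(Z-t/h)\,q_t(hZ)$. Use the identity $\mathrm{He}_K(Z-s)=\sum_l\binom Kl(-s)^l\mathrm{He}_{K-l}(Z)$ and Gaussian integration by parts to obtain
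$$\mathbb Ef(hZ)-\int f\,d\nu_t=\sum_{l=0}^K\binom Kl(-t)^lh^{2K-2l}\,\mathbb Eq_t^{(K-l)}(hZ).$$
By the Hermite–Genocchi formula and $\mathbb Ee^{3h^2Z^2}\lesssim1$, each expectation on the right is bounded, and the one with $l=0$ is Lipschitz in $t$. Boundedness gives the first inequality. Subtracting the identity at $t=0$ gives the second. $\square$

**Proof of Proposition 1.** For a fixed set $J$ of $k$ rows,
$$\Pr\{\|X_J\|_2>C(\sqrt p+\sqrt k+t)\}\le2e^{-t^2}$$
(Vershynin, 2018, Theorem 4.4.5). Take $t^2=2k\ln(en/k)$ and apply a union bound. With probability tending to one, $\|X_J\|_2^2\lesssim p+k\ln(en/k)$ for all $k$ and $J$. In particular $\|X\|_2\lesssim\sqrt n$.

For $\|\beta\|\le1$, the $k$th largest value of $|\beta^\top x_i|^2$ is then $\lesssim p/k+\|\beta\|^2\ln(en/k)$. Truncating at one, raising to the power $K\ge2$ and summing over $k$ gives $O(p+n\|\beta\|^{2K})$. The case $\|\beta\|>1$ is trivial. This proves Condition 1.

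By the bound of Ball (1989) on sections of the cube, $U^\top x_i$ has a density bounded in terms of $K$. Its second moment is also bounded. On any fixed ball, the volume of $\{|f|<a\|f\|\}$ tends to zero as $a\to0$, uniformly in $f$ by compactness. For small $a$, each event in Condition 2 therefore has probability at most $\kappa/40$.

With $\|f\|=1$, these events are defined by two polynomial inequalities of bounded degree in $O(p)$ parameters. Their VC dimension is thus $O(p)$ (Goldberg and Jerrum, 1995). For $p\le cn$ with $c$ small, the VC inequality puts all empirical frequencies within $\kappa/40$ of their probabilities, with probability tending to one. This proves Condition 2. $\square$
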